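# Causality and False Minima in Recursive Identification of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Used as a parameter estimator, Ljung's modified extended Kalman filter converges to a stationary point of the prediction error variance, unless it is trapped by its projection. We ask whether a model of fixed size can rule out false limits. Causal output error models cannot: every smooth finite-dimensional structure has a false local minimum for some second-order system and some open-loop input. Under unknown feedback the same holds for every predictor structure. In open loop, however, a two-sided model with positive denominators removes the difficulty. For stable multivariable systems with a rational, nonsingular noise spectrum and known order bounds, every stationary point of its likelihood criterion is a global minimum, whatever the input spectrum. A recursion of fixed memory, relinearized once per block of data, converges with probability 1 to the true transfer function and noise spectrum from any admissible initial estimate. The input must be persistently exciting and of subpolynomial growth, but need not be stationary. No positive real condition or known stability margin is required. With a Gauss–Newton gain, a stationary input, Gaussian noise, and minimal orders, the recursion attains the Cramér–Rao bound.

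## I. INTRODUCTION

The extended Kalman filter (EKF) estimates the parameters of a linear system by including them in the state and linearizing. Ljung [1] explained why the result may be biased or divergent, and gave a modified filter that is asymptotically of the form

$$\hat\theta(t+1)=\hat\theta(t)+R^{-1}(t)\psi(t)\varepsilon(t),\qquad R(t)=R(t-1)+\psi(t)\psi^T(t)+\delta I. \tag{1.1}$$

Here $\varepsilon$ is the prediction error and $-\psi$ its gradient. The estimate is projected into a compact set of stable predictors. It converges to a stationary point of $E\varepsilon^2$, provided it is not caught at the boundary of that set. Whether the limit is the true system is a separate question.

The answer is affirmative in particular cases. There are no false minima for scalar ARMA models [2], for output error models with white input [3], under restrictions on the system or the input [4]–[6], or when only the Kalman gain is unknown [7]. With colored inputs false minima do occur [3]. Pseudolinear schemes avoid them at the price of a positive real condition on the unknown system [8], [9]. Hardt, Ma, and Recht [10] meet such a condition by adding states, in a number that depends on the pole locations. One may also supervise (1.1) by a separate consistent estimator, as Lai and Ying do [11]. This leaves the false minima in place.

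Our objective is to decide whether some model structure, of a size that depends only on the system order, is free of false minima for all systems and all inputs. In Section III we show that no causal output error structure has this property, however it is parameterized. Under unknown feedback no predictor structure has it, and no finite set of unbiased quadratic estimating equations is free of false solutions. It was known that any model is an $H_2$ stationary point for some system of higher order [12]. Here the system has order two, however large the model.

The proof points to causality as the obstacle. In Sections IV–VII we therefore let the model use future as well as past inputs, while keeping the algorithm recursive. In open loop this removes the false minima, the traps at the boundary, and the positive real condition together. Under the assumptions of Section VII it costs nothing in asymptotic accuracy.

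Two ingredients are borrowed. Two-sided numerators over positive trigonometric denominators were used by Sou, Megretski, and Daniel [13] to relax $H_\infty$ model reduction. Differentiating along the chord to the true parameter is the calculation behind the positive real conditions of [4] and [10]. We also use Whittle's criterion [14], expanding truncation sets [15], and the correction step of the indirect prediction error method [16].

## II. THE SYSTEM

A filter $g(z)=\sum g_jz^j$ acts by $(gu)(t)=\sum g_ju(t-j)$. All coefficients are real. The symbol $\int$ denotes the mean over $|z|=1$, and an asterisk denotes conjugate transposition.

Except in Section III, the data are generated by

$$y(t)=G_0u(t)+v(t),\qquad v=H_0e, \tag{2.1}$$

where $y$ and $u$ are vectors and $u(t)=0$ for $t\le0$. The vectors $e(t)$, $t\in\mathbb Z$, are independent, with zero mean, covariance $\Lambda>0$, and bounded moments of every order. The filters $G_0$, $H_0$, and $H_0^{-1}$ are rational, causal, and stable. We write

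$$G_0=B_0/a_0,\qquad H_0^{-1}=A_0/c_0, \tag{2.2}$$

where the scalar polynomials $a_0,c_0$ have no zeros in $|z|\le1$. The degrees of $B_0,a_0$ are at most $n$, and those of $A_0,c_0$ at most $m$. Only $n$ and $m$ are known. Let $\Phi_v=H_0\Lambda H_0^*$ and $\Psi_0=\Phi_v^{-1}$.

A stable state-space system of order $n$, with stationary noise of nonsingular spectrum, has this form with $m=n$. The input may be absent.

Time is divided into blocks $I_k=\{t:(k-1)^3<t\le k^3\}$, of lengths $\ell_k$. Let $\varphi(t)$ be the vector formed from $u(t),\dots,u(t-3n)$. We use one of the following assumptions.

**U1.** The input is independent of $e$. With probability 1, $u(t)=O(t^\delta)$ for every $\delta>0$, and the smallest eigenvalue of $\ell_k^{-1}\sum_{t\in I_k}\varphi(t)\varphi^T(t)$ is eventually bounded away from zero.

**U2.** For $t\ge1$ the input is stationary, with spectrum $\Phi_u$ and $E\varphi\varphi^T>0$. It is the output of an exponentially stable filter driven by i.i.d. zero-mean vectors that have all moments and are independent of $e$.

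Neither assumption restricts the shape of the input spectrum beyond excitation of order $3n+1$, or requires a model of it.

## III. CAUSAL MODELS

### A. Predictor Structures

In this section $y$ and $u$ are scalar and stationary. Let $\mathbb A$ be the space of functions with real coefficients that are analytic in the unit disk and continuous on its closure. A *predictor structure* with $d$ parameters is a $C^2$ map

$$\theta\mapsto(W_y(\theta),W_u(\theta))\in z\mathbb A\times z\mathbb A$$

on an open subset of $\mathbb R^d$. Its residual is $\varepsilon=y-W_yy-W_uu$. Every smoothly parameterized innovations model with a stable predictor is such a structure. An *output error structure* is one with $W_y=0$.

We call $\bar\theta$ *regular* if the derivative of the map has constant rank near $\bar\theta$, the two filters at $\bar\theta$ are rational, and $\bar W=1-W_y(\bar\theta)$ has no zeros in $|z|\le1$. The rank condition holds on an open dense set. The transfer function of the model is $\bar G=W_u(\bar\theta)/\bar W$.

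A *false minimum* is a local minimum of $E\varepsilon^2$ whose value exceeds the error variance of the optimal predictor. It is not a global minimum if the structure can describe the system.

The analysis rests on the following fact about causal filters.

**Lemma 3.1:** Let $\mathcal X\subset z\mathbb A$ be a real linear space of finite dimension, and let $\bar G\in z\mathbb A$.

1) There are a system $G_0=bz/(1-az)^2$ with $0<a<1$, and a strictly positive even trigonometric polynomial $S$, such that $(G_0-\bar G)/z$ is invertible in $\mathbb A$ and

$$\operatorname{Re}\int\frac{g}{G_0-\bar G}\,S=0\qquad\text{for all }g\in\mathcal X. \tag{3.1}$$

2) There is an absolute constant $c>0$ with the following property. If $1/2\le\rho<1$ and $\dim\mathcal X<c/(1-\rho)$, the same holds for some $G_0$ of order six whose poles all have modulus $\rho$.

*Proof:* See Appendix I.

### B. False Minima

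By a *feedback experiment* we mean that $u$ is produced by a stabilizing causal linear controller, together with a reference signal that is independent of the noise and has a strictly positive rational spectrum.

**Theorem 3.1:** Let $\bar\theta$ be a regular point of any predictor structure with $d$ parameters. There are a stable second-order system $y=G_0u+e$, with $e$ white, and an experiment in which $\bar\theta$ is a false minimum.

1) For an output error structure the experiment may be taken in open loop, with a strictly positive rational input spectrum.

2) For a general structure it may be taken to be a feedback experiment, in which the residual at $\bar\theta$ is exactly white.

3) If $1/2\le\rho<1$ and $d(d+3)/2<c/(1-\rho)$, both statements also hold with a system of order six whose poles have modulus $\rho$.

*Proof:* Let $\bar\varepsilon=\bar W(y-\bar Gu)$, and let $\partial$ denote any first or second partial derivative at $\bar\theta$. Then

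$$\partial\varepsilon=-(\partial W_y/\bar W)\,\bar\varepsilon-gu,\qquad g=\bar G\,\partial W_y+\partial W_u. \tag{3.2}$$

The functions $g$ span a space $\mathcal X\subset z\mathbb A$ of dimension at most $d(d+3)/2$. Take $G_0$ and $S$ from Lemma 3.1, and let $Ee^2=\sigma^2$. We construct experiments in which $\bar\varepsilon(t)$ is uncorrelated with all the variables (3.2).

For 1), choose $u$ independent of $e$, with spectrum $S/|G_0-\bar G|^2$. Then $E[\bar\varepsilon\cdot gu]$ is the left side of (3.1), and the first term of (3.2) is absent.

For 2), write $S=S_0+S_++S_+^*$, where $S_+$ contains the positive powers of $z$. For small $\lambda>0$, the function $\sigma^2(\lambda S-\lambda^2|S_+|^2)$ is strictly positive. Let $\nu$ have this spectrum and be independent of $e$. Put

$$\zeta=-\lambda S_+e+\nu,\qquad u=\frac{(1-\bar W)e+\zeta}{\bar W(G_0-\bar G)}. \tag{3.3}$$

Thus $u=\Gamma e+r$, where $\Gamma$ is causal, stable, and rational, and $r$ is independent of $e$. This is the feedback experiment $u=\Gamma(y-G_0u)+r$, which is stabilizing because $G_0$ and $\Gamma$ are stable.

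By (3.3), $\bar\varepsilon=e+\zeta$. The spectrum of $\zeta$ is $\sigma^2\lambda S$, and that of $\bar\varepsilon$ is

$$\sigma^2\left(|1-\lambda S_+|^2+\lambda S-\lambda^2|S_+|^2\right)=\sigma^2(1+\lambda S_0).$$

Hence $\bar\varepsilon$ is white, and is uncorrelated with the first term of (3.2). Substituting $e=\bar\varepsilon-\zeta$ in (3.3) gives, with $h=g/(G_0-\bar G)\in\mathbb A$,

$$gu=h\,\frac{1-\bar W}{\bar W}\,\bar\varepsilon+h\zeta.$$

The first term involves only past values of $\bar\varepsilon$. The second is uncorrelated with $e(t)$. Consequently

$$E[\bar\varepsilon\cdot gu]=E[\zeta\cdot h\zeta]=\sigma^2\lambda\operatorname{Re}\int hS=0. \tag{3.4}$$

In both experiments the gradient of $E\varepsilon^2$ therefore vanishes at $\bar\theta$, and its Hessian is $2E[\nabla\varepsilon\,\nabla\varepsilon^T]$. The joint spectrum of $(y,u)$ is positive definite. So the Hessian is positive definite on a complement of the kernel of the derivative of the structure.

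By the constant rank theorem, all predictors near $\bar\theta$ are obtained on a slice along this complement. Thus $\bar\theta$ is a local minimum. Its value exceeds $\sigma^2$. Part 3) follows by using the second part of the lemma. □

Overparameterization therefore gives no uniform remedy. Even for sixth-order systems with poles of modulus at most $\rho$, a number of parameters of order at least $(1-\rho)^{-1/2}$ is needed.

### C. Other Criteria Under Feedback

Under feedback, the difficulty is not confined to prediction error criteria.

**Theorem 3.2:** Consider a rational model $y=\bar Gu+\bar W^{-1}e$, with a given noise variance, where $\bar G\in z\mathbb A$ and $\bar W\in1+z\mathbb A$ is invertible in $\mathbb A$. Let $\Pi_i$ be finitely many continuous Hermitian $2\times2$ functions. Suppose that

$$\int\operatorname{tr}(\Pi_i\Phi)=c_i \tag{3.5}$$

for the joint spectrum $\Phi$ of $(y,u)$ in every feedback experiment on this model. Then (3.5) also holds in a feedback experiment on a second-order system with $G_0\ne\bar G$.

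*Proof:* In terms of $\bar\varepsilon=\bar W(y-\bar Gu)$ and $u$, the left side of (3.5) is

$$\int\pi_i\Phi_{\bar\varepsilon}+\int\pi_i'\Phi_u+E[\bar\varepsilon\cdot g_iu],$$

where $\pi_i,\pi_i'$ are continuous and even, and $g_i$ is a continuous two-sided filter. On the model itself we may take $u=\Gamma\bar\varepsilon+r$.

Varying the spectrum of $r$ gives $\pi_i'=0$. Comparing $\Gamma=0$ with $\Gamma=z^j$, $j\ge0$, gives $g_i\in z\mathbb A$. Now use (3.3), with $\mathcal X$ spanned by the $g_i$, and scale $\sigma^2$ so that $\bar\varepsilon$ has the given variance. Its whiteness and (3.4) give (3.5). □

This covers the gradient of any smooth finite-dimensional criterion that is affine in the spectrum, with continuous weights, and is stationary at the true system under all feedback. It also covers any fixed finite set of residual correlation tests. We therefore turn to open-loop experiments.

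## IV. A TWO-SIDED MODEL

### A. The Model

We describe the transfer function and the inverse noise spectrum by

$$G=\frac NP,\qquad\Psi=\frac MQ. \tag{4.1}$$

Here $N$ and $P$ contain the powers $z^{-n},\dots,z^n$, and $M$ and $Q$ contain $z^{-m},\dots,z^m$. The functions $N,M$ are matrix valued. On the unit circle $M$ is Hermitian, while $P,Q$ are real scalars with $\int P=\int Q=1$.

Let $\alpha$ be the vector of free coefficients of $(N,P)$, let $\beta$ be that of $(M,Q)$, and let $\theta=(\alpha,\beta)$. We call $\theta$ *admissible* if $P,Q,M$ are strictly positive on the circle. The Fejér–Riesz factorization then gives

$$P\le n+1,\qquad Q\le m+1. \tag{4.2}$$

An admissible $\alpha$ is *true* if $G=G_0$, and an admissible $\beta$ is true if $\Psi=\Psi_0$. By (2.2), one true point $\theta_0$ is

$$(N_0,P_0)=\frac{(B_0a_0^*,\ |a_0|^2)}{\int|a_0|^2},\qquad(M_0,Q_0)=\frac{(A_0^*\Lambda^{-1}A_0,\ |c_0|^2)}{\int|c_0|^2}. \tag{4.3}$$

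In general $G$ is not causal. For a scalar system it has $3n+1$ parameters, against $2n$ in the usual strictly causal model. A causal model is recovered by taking the causal part of $G$ and a spectral factor of $\Psi$.

Define the compact convex set

$$D(K)=\{\theta:\ P\ge K^{-1},\ Q\ge K^{-1},\ \|N\|\le K,\ K^{-1}I\le M\le KI\ \text{ on }|z|=1\}. \tag{4.4}$$

It is the product of a set of $\alpha$'s and a set of $\beta$'s. There is a $K_0$ such that $D(K_0)$ contains a ball around $\theta_0$.

### B. The Algorithm

Let $U_k=\sum_{t\in I_k}u(t)z^t$, define $Y_k$ likewise, and put $\Phi_k=U_kU_k^*/\ell_k$. Whittle's criterion for block $k$ is

$$V_k(\theta)=\frac1{\ell_k}\int(Y_k-GU_k)^*\Psi(Y_k-GU_k)-\int\log\det\Psi. \tag{4.5}$$

The Gauss–Newton matrix $J(\theta;\Phi)$ is block diagonal, with entries

$$J^\alpha_{ij}=2\operatorname{Re}\int\operatorname{tr}(\Psi\,\partial_iG\,\Phi\,\partial_jG^*),\qquad J^\beta_{ij}=\int\operatorname{tr}(\Psi^{-1}\partial_i\Psi\,\Psi^{-1}\partial_j\Psi). \tag{4.6}$$

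Choose a nondecreasing sequence $K_k\to\infty$ with $K_1\ge1$ and $K_k=O(\log\log k)$. Choose any $\theta_1\in D(K_1)$ and $R_0\ge0$. Since $K_1$ is arbitrary, every admissible starting point is allowed. The recursion is

$$R_k=R_{k-1}+\ell_k\left[J(\theta_k;\Phi_k)+K_k^{-1}I\right], \tag{4.7}$$

$$\theta_{k+1}=\arg\min_{\theta\in D(K_k)}\left\{\ell_k\nabla V_k(\theta_k)^T(\theta-\theta_k)+\tfrac12(\theta-\theta_k)^TR_k(\theta-\theta_k)\right\}. \tag{4.8}$$

This is the update (1.1), made once per block and projected in the metric $R_k$. We also consider the scalar gain version

$$\theta_{k+1}=\text{Euclidean projection on }D(K_k)\text{ of }\ \theta_k-k^{-1/2}\nabla V_k(\theta_k). \tag{4.9}$$

Although the model is two-sided, no block of data has to be stored. At the start of block $k$, compute the stable polynomial $f$ with $|f|^2=P^4Q^2$ at $\theta_k$. Every data-dependent term in $\nabla V_k$ and $J$ is a quadratic form in $(Y_k,U_k)$. Its kernel is a trigonometric polynomial of degree at most $4n+2m$, divided by $|f|^2$.

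It is therefore enough to filter $(y,u)$ by $1/f$, starting from rest, and to accumulate the products at lags $0,\dots,4n+2m$. The free response after the end of the block is summed by a Lyapunov equation. The minimization (4.8) is a semidefinite program of fixed size. The memory and the work per sample depend only on $n$, $m$, and the signal dimensions.

## V. STATIONARY POINTS

For an integrable input spectrum $\Phi\ge0$, let $\Delta=G-G_0$ and define the averaged criterion

$$V(\theta;\Phi)=\int\operatorname{tr}\left[\Psi(\Phi_v+\Delta\Phi\Delta^*)\right]-\int\log\det\Psi. \tag{5.1}$$

Its minimum $V_0$ is attained at the true points. We call $\theta$ *stationary on a convex set $D$* if $\nabla V(\theta)^T(\theta'-\theta)\ge0$ for all $\theta'\in D$. This includes the boundary points at which a projected descent could be caught.

Let $\alpha$ and $\alpha'$ be admissible. The derivative of $G$ at $\alpha$, in the direction $\alpha-\alpha'$, is

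$$\frac{N-N'}P-\frac{N(P-P')}{P^2}=\frac{P'}P\,(G-G'). \tag{5.2}$$

The same formula holds for $\Psi$, with the factor $Q'/Q$. For causal denominators the corresponding factor is complex, and one has to assume that its real part is positive. Here it is positive by construction. Lemma 3.1 shows that no finite-dimensional space of causal derivatives can supply such a direction for all systems.

If $\alpha'$ and $\beta'$ are true, (5.2) gives

$$(\alpha-\alpha')^T\nabla_\alpha V=2\int\frac{P'}P\operatorname{tr}(\Psi\Delta\Phi\Delta^*), \tag{5.3}$$

$$(\beta-\beta')^T\nabla_\beta V=\int\frac{Q'}Q\operatorname{tr}\left[(\Psi-\Psi_0)\Phi_v(\Psi-\Psi_0)\Psi^{-1}+(\Psi-\Psi_0)\Delta\Phi\Delta^*\right]. \tag{5.4}$$

In (5.4) we used $\Phi_v-\Psi^{-1}=\Phi_v(\Psi-\Psi_0)\Psi^{-1}$.

Let us call $\Phi$ *$\kappa$-exciting*, where $\kappa>0$, if

$$\int\operatorname{tr}(L\Phi L^*)\ge\kappa\int\operatorname{tr}(LL^*)\qquad\text{for all }L=\sum_{j=-n}^{2n}L_jz^j.$$

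**Theorem 5.1:** Let $D=D_\alpha\times D_\beta$ be any convex set of admissible points that contains a true point. For every $\Phi$, each stationary point of $V$ on $D$ is a global minimum and has $\Psi=\Psi_0$. If $\Phi$ is $\kappa$-exciting, it also has $G=G_0$.

*Proof:* Let $(\alpha',\beta')\in D$ be true. Stationarity in the direction of $(\alpha',\beta)$, together with (5.3), gives $\Delta\Phi\Delta^*=0$ almost everywhere. Stationarity in the direction of $(\alpha,\beta')$, together with (5.4), then gives $\Psi=\Psi_0$. Finally,

$$\Delta=\frac L{Pa_0},\qquad L=Na_0-B_0P, \tag{5.5}$$

and excitation forces $L=0$. □

For the output error criterion, a guarantee remains when the system is outside the model set.

**Theorem 5.2:** Let $G_0$ be any bounded function and $\Phi$ any input spectrum. Put $V(\alpha)=\int\operatorname{tr}(\Delta\Phi\Delta^*)$. Every stationary point of $V$ on the $\alpha$-factor of $D(K)$ has a value at most $(n+1)^2K^2$ times the minimum over that set.

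*Proof:* Let $\alpha'$ be a minimizer, with error $\Delta'$. Stationarity and (5.2) give

$$\operatorname{Re}\int(P'/P)\operatorname{tr}\left[(\Delta-\Delta')\Phi\Delta^*\right]\le0.$$

By the Cauchy–Schwarz inequality, the error of $\alpha$ is at most that of $\alpha'$ in the norm weighted by $P'/P$. By (4.2) and (4.4), this weight lies between $1/((n+1)K)$ and $(n+1)K$. □

For the recursions we need a quantitative form of Theorem 5.1. Let $K\ge K_0$ and $\theta\in D(K)$. Let $\alpha'$ and $\beta'$ be the nearest true points in the two factors of $D(K)$, and put

$$d_\alpha=|\alpha-\alpha'|,\qquad d_\beta=|\beta-\beta'|,\qquad d^2=d_\alpha^2+d_\beta^2.$$

From now on, $\Omega\ge1$ denotes a bound of the form $CK^C(1+\int\operatorname{tr}\Phi)^C$. The constant $C$ depends only on the system, the orders, and $\kappa$, and may be increased from line to line.

**Lemma 5.1:** If $\Phi$ is $\kappa$-exciting, then

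$$\sup|G-G_0|+|\nabla_\alpha V|\le\Omega d_\alpha,\qquad\sup|\Psi-\Psi_0|+|\nabla_\beta V|\le\Omega d, \tag{5.6}$$

$$(\alpha-\alpha')^T\nabla_\alpha V\ge d_\alpha^2/\Omega,\qquad(\beta-\beta')^T\nabla_\beta V\ge d_\beta^2/\Omega-\Omega d_\alpha^2, \tag{5.7}$$

$$d^2/\Omega\le V-V_0\le\Omega d^2. \tag{5.8}$$

Moreover, there is a vector $p$ such that

$$|p|\le d,\qquad p^T\nabla V\ge d^2/\Omega,\qquad\theta-\tau p\in D(K)\ \text{ for }0\le\tau\le1. \tag{5.9}$$

*Proof:* See Appendix II.

## VI. CONVERGENCE ANALYSIS

The following lemma connects the data with the averaged criterion.

**Lemma 6.1:** Under U1 the following statements hold with probability 1, for every $\delta>0$.

1) For some $\kappa>0$, $\Phi_k$ is $\kappa$-exciting for all large $k$, and $\int\operatorname{tr}\Phi_k=O(k^\delta)$.

2) The difference $V_k-V(\cdot\,;\Phi_k)$ and its first two derivatives are $O(k^{-1+\delta})$, uniformly on $D(K_k)$.

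Assumption U2 implies U1. Under U2, statement 2) also holds for $V_k-V(\cdot\,;\Phi_u)$. In addition, $J(\cdot\,;\Phi_k)-J(\cdot\,;\Phi_u)=O(k^{-1+\delta})$ uniformly on $D(K_k)$.

*Proof:* See Appendix III.

The inequalities (5.7) refer to a Euclidean distance that does not depend on the input. We may therefore allow the input spectrum to change from block to block. Let $G_k,\Psi_k$ be the model at $\theta_k$.

**Theorem 6.1:** Consider the system of Section II under U1, and the algorithm (4.9). With probability 1, for every $\delta>0$,

$$\sup_{|z|=1}|G_k-G_0|+\sup_{|z|=1}|\Psi_k-\Psi_0|=O(k^{-1+\delta}).$$

*Proof:* Apply Lemma 5.1 at $\theta_k$, with $K=K_k$ and $\Phi=\Phi_k$, for large $k$. Then $\Omega=O(k^\delta)$ for every $\delta>0$. Put $\gamma=k^{-1/2}$ and

$$\xi=\nabla V_k(\theta_k)-\nabla V(\theta_k;\Phi_k)=O(k^{-1+\delta}).$$

The projection acts separately on $\alpha$ and $\beta$. It does not increase the distance to $\alpha'$, and $\alpha'$ remains feasible at the next step. By (5.6) and (5.7), for large $k$,

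$$\begin{aligned}d_{\alpha,k+1}^2&\le d_{\alpha,k}^2-2\gamma d_{\alpha,k}^2/\Omega+2\gamma d_{\alpha,k}|\xi|+2\gamma^2\left(\Omega^2d_{\alpha,k}^2+|\xi|^2\right)\\&\le(1-\gamma/\Omega)\,d_{\alpha,k}^2+4\gamma\Omega|\xi|^2.\end{aligned}$$

If $x_{k+1}\le(1-k^{-a})x_k+O(k^{-a-b})$ with $0<a<1$ and $b>0$, induction gives $x_k=O(k^{-b})$. Since $\delta$ is arbitrary, $d_{\alpha,k}^2=O(k^{-2+\delta})$ for every $\delta>0$.

The same calculation for $\beta$ has one additional term, bounded by $\gamma\Omega d_{\alpha,k}^2$. Hence $d_{\beta,k}^2=O(k^{-2+\delta})$ as well. The result follows from (5.6). □

With the Gauss–Newton gain the metric varies, and we use $V$ itself as a Lyapunov function.

**Theorem 6.2:** Consider the system of Section II under U2, and the algorithm (4.7), (4.8). With probability 1, $G_k\to G_0$ and $\Psi_k\to\Psi_0$ uniformly on the unit circle.

*Proof:* Let $V=V(\cdot\,;\Phi_u)$, $f_k=V(\theta_k)-V_0$, and $S_k=R_k/\ell_k$. Now $\Omega$ is bounded by a constant times a power of $\log\log k$. By (4.7) and Lemma 6.1, for large $k$,

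$$(k/\Omega)I\le S_k\le k\Omega I.$$

Put $s_k=\theta_{k+1}-\theta_k$ and

$$m_k=\nabla V_k(\theta_k)^Ts_k+\tfrac12s_k^TS_ks_k.$$

The zero step is feasible, so $m_k\le0$. It follows that $|s_k|=O(k^{-1+\delta})$. The Hessian of $V$ is bounded by $\Omega$ on $D(K_k)$. Taylor's formula and Lemma 6.1 therefore give

$$f_{k+1}\le f_k+m_k+O(k^{-3/2}).$$

Compare $s_k$ with the feasible step $-\tau p$ from (5.9), where $\tau=1/(k\Omega^2)$. This gives

$$m_k\le-\frac{\tau d^2}\Omega+\frac12\tau^2k\Omega d^2+O(k^{-3/2})=-\frac{d^2}{2k\Omega^3}+O(k^{-3/2}).$$

By (5.8), for large $k$,

$$f_{k+1}\le\left(1-\frac1{k\sqrt{\log k}}\right)f_k+O(k^{-3/2}).$$

In particular $f_k$ is bounded. Iterating from $\lceil\sqrt k\rceil$ to $k$ gives $f_k=O(\exp(-\tfrac14\sqrt{\log k}))$. This decays faster than any power of $\log\log k$ grows, so (5.8) and (5.6) finish the proof. □

*Remark:* Neither theorem requires the orders to be exact, or the iterates to avoid pole–zero cancellations. Without an input, both theorems apply to vector time series. In particular, closed-loop data can be treated as a time series $(y,u)$ of the form (2.1) when their joint spectrum is nonsingular and has a known order bound. This does not conflict with Section III, where the order of the experiment depends on the structure.

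## VII. ASYMPTOTIC ACCURACY

It remains to ask what the extra parameters cost. We assume in this section that $n$ and $m$ are the smallest orders for which true points exist.

The true point is then unique. To see this, suppose there are two true $\alpha$'s. Along the line through them $N=G_0P$, and $P$ changes in a direction of zero mean. We therefore reach a nonnegative $P$ with zeros on the circle. Since $G_0$ has no poles there, the factor containing these zeros divides $N$ as well. Removing it lowers the order, which is a contradiction. The same argument applies to $\beta$.

Put $J_0=J(\theta_0;\Phi_u)$. This is the Hessian of $V$ at $\theta_0$, and it is positive definite by (5.8). For Gaussian noise, $J_0/2$ is the limiting Fisher information per sample [14], [17].

Let $\eta\mapsto\theta(\eta)$ be any smaller $C^2$ model structure, with $\theta(\eta_0)=\theta_0$. It may, for instance, be a causal Box–Jenkins or state-space model. Suppose its Jacobian $T(\eta)$ has full column rank at $\eta_0$. Let $\chi$ be a $C^1$ left inverse of the structure, defined near $\theta_0$. Put $\tilde\eta=\chi(\theta_{k+1})$, $\tilde T=T(\tilde\eta)$, and

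$$\hat\eta_k=\tilde\eta+(\tilde T^TR_k\tilde T)^{-1}\tilde T^TR_k\left[\theta_{k+1}-\theta(\tilde\eta)\right]. \tag{7.1}$$

For a scalar Box–Jenkins model, $\chi$ is explicit. The denominator $a$ is the normalized stable factor of $P$. The numerator consists of the appropriate causal terms of $aG$. The noise model comes from the factors of $M$ and $Q$.

**Theorem 7.1:** Assume the conditions of Theorem 6.2, with Gaussian $e$ and minimal orders. Let $t=k^3$ be the number of observations used. Then, in distribution,

$$\sqrt t\,(\theta_{k+1}-\theta_0)\to\mathcal N(0,\,2J_0^{-1}), \tag{7.2}$$

$$\sqrt t\,(\hat\eta_k-\eta_0)\to\mathcal N\left(0,\,2\,[T(\eta_0)^TJ_0T(\eta_0)]^{-1}\right). \tag{7.3}$$

These covariances are the Cramér–Rao bounds for the two structures.

*Proof:* See Appendix IV.

## VIII. CONCLUSIONS

The analysis in [1] showed that the EKF can be made a descent method by linearizing the innovations representation. We have examined what is needed for a descent method to reach the true system for every input.

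For output error models, no causal parameterization of fixed size is sufficient. A two-sided one is, because its derivative toward the true system is the model error multiplied by a positive function of frequency. The same fact removes the false minima and makes projection on a convex product set harmless. The resulting estimator has fixed memory, converges globally in open loop, and is efficient under the conditions of Theorem 7.1. Theorem 3.2 shows that, for criteria quadratic in the data, the restriction to open loop cannot be dropped without information about the feedback.

Two questions remain. In open loop, Theorem 3.1 does not cover causal structures that also fit a noise model. And our algorithms relinearize once per block; we have not analyzed versions that do so at every sample.

## APPENDIX I
## PROOF OF LEMMA 3.1

We consider systems $G_0=bz/F$, where $F$ is a polynomial with no zeros in the closed disk and $|F|\le64$ there. Choose $b>128\sup|\bar G|$. Then

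$$G_0-\bar G=\frac{bz}F\left(1-\frac{F\bar G}{bz}\right),$$

and the last factor has modulus between $1/2$ and $3/2$. This proves the invertibility. It also shows that $h_g=g/(G_0-\bar G)$ satisfies

$$\tfrac23|gF/z|\le b\,|h_g|\le2|gF/z|. \tag{A.1}$$

Each strictly positive even trigonometric polynomial $S$ defines the functional $g\mapsto\operatorname{Re}\int h_gS$ on $\mathcal X$. These functionals form a convex set. If this set does not contain zero, separation gives a nonzero $g\in\mathcal X$ with $\operatorname{Re}\int h_gS\ge0$ for all $S$.

Since $\operatorname{Re}h_g$ is continuous and even, it is then nonnegative on the circle. It follows that $\operatorname{Re}h_g>0$ in the open disk. We call such a $g$ *positive* for $G_0$. It suffices to find a $G_0$ for which no positive $g$ exists.

For a function $h$ with positive real part, the Schwarz–Pick lemma gives $|h'/h|\le2/(1-|z|^2)$. Integration along a hyperbolic geodesic yields

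$$\left|\frac{h(z)}{h(w)}\right|\le\frac{4|1-\bar wz|^2}{(1-|z|^2)(1-|w|^2)}. \tag{A.2}$$

*Part 1):* Let $F=(1-az)^2$. Suppose $g$ is positive, and put $\tilde g=g/z$. Then $\tilde g(0)\ne0$. By (A.1) and (A.2),

$$\sup_{|z|\le1/2}|\tilde g(z)|\le C|\tilde g(0)|,$$

with an absolute constant $C$. All norms on $\mathcal X$ are equivalent. Hence $|\tilde g|\le C_{\mathcal X}|\tilde g(0)|$ on the whole disk, where $C_{\mathcal X}$ does not depend on $a$.

On the other hand, (A.2) gives $|h_g(a)|\ge(1-a^2)|h_g(0)|/4$, while $F(a)=(1-a^2)^2$. By (A.1),

$$|\tilde g(a)|\ge\frac{|\tilde g(0)|}{12(1-a^2)}.$$

This is impossible when $a$ is sufficiently close to 1.

*Part 2):* Choose $r\ge1/(1-\rho)$ frequencies $\omega_j\in[\pi/3,2\pi/3]$, with spacing $1-\rho$. Put $z_j=\rho e^{i\omega_j}$ and

$$F_j(z)=(1-z_jz)^3(1-\bar z_jz)^3.$$

Suppose that each system $bz/F_j$ has a positive element $g_j$. We have $1\le|1-z_jz_l|\le2$. Also, $|1-\bar z_jz_l|$ is within absolute constant factors of $(1-\rho)(1+|j-l|)$. Therefore (A.1) and (A.2) give

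$$\left|\frac{g_j(z_l)}{g_j(z_j)}\right|\le C\,\frac{(1+|j-l|)^2}{(1+|j-l|)^3}=\frac C{1+|j-l|}.$$

The $r\times r$ matrix with entries $g_j(z_l)/g_j(z_j)$ has trace $r$, squared Frobenius norm at most $C'r$, and rank at most $\dim\mathcal X$. For any matrix, $|\operatorname{tr}A|^2\le\operatorname{rank}(A)\,\|A\|_F^2$. Hence $\dim\mathcal X\ge r/C'$, which proves the assertion with $c=1/C'$. □

## APPENDIX II
## PROOF OF LEMMA 5.1

On $D(K)$ the denominators are at least $1/K$. The functions $G$, $\Psi$, $\Psi^{-1}$, and their derivatives of any fixed order in $\theta$ and frequency are therefore bounded by $CK^C$. In particular,

$$\sup|\Delta|\le\Omega d_\alpha,\qquad\sup|\Psi-\Psi_0|\le\Omega d_\beta.$$

Differentiation of (5.1) now gives (5.6).

For the lower bounds, let $\mathcal A$ be the affine space of those $\alpha$ for which $L=0$ in (5.5). Since $L$ is affine in $\alpha$, and $|Pa_0|$ is bounded by a constant, excitation gives

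$$\int\operatorname{tr}(\Delta\Phi\Delta^*)\ge C^{-1}\int\operatorname{tr}(LL^*)\ge C^{-2}\operatorname{dist}(\alpha,\mathcal A)^2.$$

The nearest point $\alpha''\in\mathcal A$ need not be feasible. Let $s=|\alpha''-\alpha|>0$, and let $r$ be the radius of the ball around $\theta_0$ in $D(K_0)$. The point

$$\alpha_1=\alpha_0+r(\alpha''-\alpha)/s$$

is feasible. Hence

$$\frac{r\alpha''+s\alpha_0}{r+s}=\frac{r\alpha+s\alpha_1}{r+s}$$

belongs to $\mathcal A$ and is feasible. Its distance from $\alpha$ is at most $(s/r)\operatorname{diam}D(K)\le CKs$. Thus $d_\alpha\le CK\operatorname{dist}(\alpha,\mathcal A)$.

The same argument applies to $\Psi-\Psi_0=(MQ_0-M_0Q)/(QQ_0)$. We conclude that

$$\int\operatorname{tr}(\Delta\Phi\Delta^*)\ge d_\alpha^2/\Omega,\qquad\int|\Psi-\Psi_0|^2\ge d_\beta^2/\Omega. \tag{B.1}$$

The weights $P'/P$ and $Q'/Q$, and the eigenvalues of $\Psi$, lie between $1/\Omega$ and $\Omega$. So (5.7) follows from (5.3), (5.4), and (B.1).

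Let $\lambda_i$ be the eigenvalues of $\Psi\Phi_v$. Then

$$V-V_0=\int\operatorname{tr}(\Psi\Delta\Phi\Delta^*)+\int\sum_i(\lambda_i-1-\log\lambda_i).$$

The $\lambda_i$ lie between $1/\Omega$ and $\Omega$. The last term is therefore within a factor $\Omega$ of $\int|\Psi-\Psi_0|^2$. This gives (5.8).

Finally, with $\Omega$ as in (5.7), take

$$p=\left(\alpha-\alpha',\ \frac{\beta-\beta'}{2\Omega^2}\right).$$

Then $p^T\nabla V\ge d^2/(2\Omega^3)$. The steps $-\tau p$ are feasible because $D(K)$ is a product of convex sets. This proves (5.9). □

## APPENDIX III
## PROOF OF LEMMA 6.1

Omitting the first $3n$ terms of a block changes the sum in U1 by $O(k^\delta)$. Statement 1) follows from this and Parseval's identity.

Put $Z_k=Y_k-G_0U_k$. Then

$$V_k-V(\cdot\,;\Phi_k)=\int\operatorname{tr}\left[\Psi\left(\frac{Z_kZ_k^*}{\ell_k}-\Phi_v\right)\right]-\frac2{\ell_k}\operatorname{Re}\int\operatorname{tr}(\Psi\Delta U_kZ_k^*). \tag{C.1}$$

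Consider the kernels $\Psi$ and $\Psi\Delta$, and their first two derivatives in $\theta$. Two integrations by parts in frequency show that their $j$th Fourier coefficients are bounded by $CK_k^C/(1+j^2)$, uniformly on $D(K_k)$.

The function $Z_k$ is the transform of $1_{I_k}v+b_k$, where

$$b_k=1_{I_k}G_0u-G_0(1_{I_k}u).$$

The sequence $b_k$ decays geometrically after each end of the block, so

$$\sum_t|b_k(t)|\le C\max_{t\le k^3}|u(t)|.$$

The moment assumptions give $v(t)=O(t^\delta)$ with probability 1. All terms of (C.1) that contain $b_k$, and their derivatives, are thus $O(k^{-2+\delta})$.

For the remaining terms we use the following bound. For $r\ge2$ and any interval $I$,

$$\Big\|\sum_{t\in I}\left[v(t+j)v^T(t)-Ev(t+j)v^T(t)\right]\Big\|_{L^r}\le C_r\sqrt{|I|}, \tag{C.2}$$

uniformly in $j$. To prove it, decompose each summand into martingale increments with respect to $e$. The increment at time $t-i$ has norm at most $C_r(\rho^{|i|}+\rho^{|i+j|})$, for some $\rho<1$. For fixed $i$ these increments form a martingale difference sequence in $t$. Apply Burkholder's inequality and sum over $i$.

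Conditionally on $u$, the same argument bounds the $L^r$ norm of $\sum_{t,t+j\in I_k}u(t+j)v^T(t)$ by $C_r\sqrt{\ell_k}\max_{I_k}|u|$. The loss of $|j|$ terms at the block ends changes the mean in (C.2) by a bounded amount, since the covariances decay geometrically.

Now sum the absolute errors over $j$, with weights $(1+j^2)^{-1}$. Since $\sqrt{\ell_k}=O(k)$ and $r$ is arbitrary, Markov's inequality and the Borel–Cantelli lemma bound this sum by $O(k^{1+\delta})$ with probability 1. The bound does not involve $\theta$. Dividing by $\ell_k$ proves 2).

Under U2, (C.2) also holds for $u$. The same argument then bounds $\int\operatorname{tr}[\Pi(\Phi_k-\Phi_u)]$ by $O(k^{-1+\delta})$ for all kernels $\Pi$ with the stated Fourier decay. This gives U1 and the remaining assertions. □

## APPENDIX IV
## PROOF OF THEOREM 7.1

The proof of Theorem 6.2 and uniqueness give $\theta_k\to\theta_0$ with probability 1. By Lemma 6.1,

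$$J(\theta_k;\Phi_k)\to J_0,\qquad R_k/k^3\to J_0,$$

$$\nabla V_k(\theta_k)=\nabla V_k(\theta_0)+(J_0+o(1))(\theta_k-\theta_0).$$

The unconstrained steps tend to zero, and $\theta_0$ is interior to $D(K_0)$. The constraint in (4.8) is therefore eventually inactive. With $x_k=R_k(\theta_{k+1}-\theta_0)$, we obtain

$$x_k=x_{k-1}-\ell_k\nabla V_k(\theta_0)+o(1/k)\,|x_{k-1}|. \tag{D.1}$$

Put $g_k=\sum_{j\le k}\ell_j\nabla V_j(\theta_0)$. Extend $u$ to a stationary process on all integers. Let $s(t)$ be the stationary sequence whose $\alpha$- and $\beta$-components are, respectively,

$$-2v^T(t)(\Psi_0\,\partial_iG\,u)(t),\qquad v^T(t)(\partial_i\Psi\,v)(t)-\int\operatorname{tr}(\partial_i\Psi\,\Phi_v),$$

with derivatives taken at $\theta_0$.

The kernels have geometrically decaying coefficients. Each $\ell_j\nabla V_j(\theta_0)$ therefore differs from $\sum_{t\in I_j}s(t)$ by end effects that are bounded in $L^1$. Consequently

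$$E\Big|g_k-\sum_{t\le k^3}s(t)\Big|=O(k).$$

The moment bounds of Appendix III then give $E|g_k|=O(k^{3/2})$.

Fix $0<\delta<1$. From some random index on, the coefficient $o(1/k)$ in (D.1) is at most $\delta/k$. Iteration gives

$$|x_k+g_k|\le C(\omega)k^\delta+C\delta\sum_{j\le k}\left(\frac kj\right)^\delta\frac{|g_j|}j,$$

where $C(\omega)$ is finite with probability 1 and $C$ is an absolute constant. The last term has expectation at most $C'\delta k^{3/2}$. Since $\delta$ is arbitrary, $x_k=-g_k+o_P(k^{3/2})$. With $t=k^3$, this says that

$$\sqrt t\,(\theta_{k+1}-\theta_0)=-J_0^{-1}\,t^{-1/2}\sum_{i\le t}s(i)+o_P(1). \tag{D.2}$$

Truncating the filters turns $s$ into a finitely dependent stationary sequence. The resulting mean square error in the normalized sum tends to zero, uniformly in $t$, as the truncation length increases. The central limit theorem therefore applies.

The limiting covariance of the $\alpha$-components is

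$$4\operatorname{Re}\int\operatorname{tr}(\Psi_0\,\partial_iG\,\Phi_u\,\partial_jG^*).$$

For Gaussian $v$, that of the $\beta$-components is

$$2\int\operatorname{tr}(\partial_i\Psi\,\Phi_v\,\partial_j\Psi\,\Phi_v).$$

The cross covariances vanish, because $u$ has zero mean and is independent of $v$. The full covariance is thus $2J_0$, and (7.2) follows from (D.2).

Finally, $\tilde\eta-\eta_0=O_P(t^{-1/2})$. Expanding (7.1), with $T=T(\eta_0)$, gives

$$\hat\eta_k-\eta_0=(T^TJ_0T)^{-1}T^TJ_0(\theta_{k+1}-\theta_0)+o_P(t^{-1/2}),$$

which proves (7.3). □
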